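\documentclass[nofootinbib,twocolumn]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newenvironment{remark}{\par\noindent{\bf Remark.\ }\it}{\par}

\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathrm{Pr}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{Sharp Thresholds for Mode Jumps and Disorder Chaos in Unbiased Restricted and Deep Boltzmann Machines with Gaussian Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

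\begin{abstract}
Mode-assisted training relies on the idea that a very small push on the ground state of a frustrated Boltzmann machine exposes a new ground state far away. We prove this, at the optimal scale, for unbiased machines with $N$ binary nodes and independent centered Gaussian weights of variance of order $1/N$. The architecture may be any connected arrangement of a fixed number of densely coupled layers of size proportional to $N$, including restricted and deep machines. With probability arbitrarily close to one, any fixed number of states, nearly orthogonal in every layer, lie within an {\it $N$-independent} energy of the ground state. The learning rate at which the mode term first changes the ground state is of order $N^{-2}$, with an exponential limit law. At any rate of larger order, the new mode is asymptotically at least as far from the old one as a random state is. We also locate the threshold of disorder chaos. Weight noise of relative variance $t\gg 1/N$ decorrelates every layer, at any fixed temperature including zero, while noise $t\ll 1/N$ has no macroscopic effect. The proof uses no Parisi formula, which is why it covers the non-convex models defined by layered machines.
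\end{abstract}

\maketitle

Restricted Boltzmann machines (RBMs) are usually trained with Markov chains, which move slowly between the peaks of the model distribution. Manukian, Pei, Bearden and Di Ventra~\cite{mode} proposed to supplement these chains with weight updates that raise the energy of the ground state, or {\it mode}. The method was later carried over to deep machines~\cite{deep}.

Their explanation of its efficiency is geometric. A frustrated machine should have states that are close to the ground state in energy and far from it in distance. A tiny update should then make the mode leap across the configuration space, and repeated updates should visit many peaks. Ref.~\onlinecite{mode} analyzes the unfrustrated case, where the first jump is microscopic, and leaves the frustrated case as a heuristic.

For random weights, this heuristic is a basic question about spin glasses. The mode term is the perturbation that Palassini and Young~\cite{PY} used to look for system-size excitations of finite energy, a signature of replica symmetry breaking~\cite{KM,MPV}. Such excitations are tied to {\it disorder chaos}~\cite{BM}, the sensitivity of the ground state to noise in the weights. For the Sherrington-Kirkpatrick (SK) model on $N$ spins, scaling arguments and replica calculations place the onset of chaos at relative noise variance $t\sim 1/N$~\cite{BKM,Asp}.

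Rigorous work has concentrated on the SK model and its $p$-spin relatives. Chatterjee~\cite{Cha} proved chaos at positive temperature for $t\gg1/\log N$, and deduced that nearly orthogonal states exist within energy $o(N)$ of the ground state. He asked for this window to be reduced, preferably below $\sqrt N$. The number of such states was raised to a power of $N$ in Ref.~\onlinecite{DEZ}. Ref.~\onlinecite{CHL} found exponentially many within $\epsilon N$, and proved ground-state chaos for fixed $t$. Recent work controls the fluctuations of the SK model quantitatively~\cite{AL,OAI}. In particular, its low-temperature free energy has variance $N^{1/3+o(1)}$~\cite{OAI}, which gives chaos for $t\geq N^{-2/3+\epsilon}$ through the variance identity of Ref.~\onlinecite{Cha}.

Layered machines pose a further difficulty. Their covariance is not a convex function of the overlaps, so the interpolation bounds behind much of the SK theory are not available~\cite{Mou}. Their limiting free energy was identified only recently~\cite{CIM}, and a limiting free energy does not resolve energy differences of order one.

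Here we obtain the optimal scales for all connected, densely layered, unbiased Gaussian machines. We prove that $i$) nearly orthogonal states exist at bounded energy above the ground state, $ii$) the threshold learning rate for long mode jumps is of order $N^{-2}$, and $iii$) the threshold for chaos is $t\sim1/N$. Each statement comes with a converse. To our knowledge, none of these thresholds had been established for the RBM.

The binary nature of the nodes is essential. On a sphere the ground state is a top eigenvector, and the top eigenvector of a Wigner matrix survives resampling of a fraction $t\ll N^{-1/3}$ of the entries~\cite{BLZ}. Our argument explains the contrast. A direction that survives noise $t\gg1/N$ must have Gaussian coordinates, and an average of binary states cannot.

Section~\ref{model} sets up the model, and Section~\ref{pert} defines the two perturbations. Section~\ref{results} states the theorems and outlines the argument. Section~\ref{concl} discusses what remains open. Complete proofs are in the appendix.

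\section{Boltzmann Machines with Random Weights}\label{model}

We divide $N$ nodes into layers $\Lambda_1,\dots,\Lambda_L$ of sizes $n_p=\alpha_pN\geq\alpha N$. The architecture is a nonzero symmetric $L\times L$ matrix $V$ with entries in $[0,1]$, whose positive entries connect all the layers. Throughout, $L$, $\alpha>0$ and $V$ are fixed and $N\to\infty$.

Write $V_{ij}=V_{pq}$ for $i\in\Lambda_p$ and $j\in\Lambda_q$. A state $\sigma\in\{-1,1\}^N$ has energy
\begin{equation}\label{energy}
E(\sigma)=-\sum_{i<j}W_{ij}\sigma_i\sigma_j,\qquad W_{ij}\sim\mathcal N\Big(0,\frac{V_{ij}}N\Big),
\end{equation}
with independent weights and no biases. An RBM has $L=2$, $V_{12}=1$ and $V_{11}=V_{22}=0$. A deep machine couples consecutive layers, and the SK model has $L=1$.

The ground state $\sigma^*$ is almost surely unique up to a global flip. Its energy $E_0$ is negative and of order $N$. For fixed $\beta\in(0,\infty]$, the model distribution is $\mu(\sigma)\propto e^{-\beta E(\sigma)}$. At $\beta=\infty$ it is uniform on $\pm\sigma^*$.

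Two states are compared through their layer overlaps and their link overlap,
\begin{align}
R_p(\sigma,\sigma')&=\frac1{n_p}\sum_{i\in\Lambda_p}\sigma_i\sigma_i',\\
c(\sigma,\sigma')&=\frac1D\sum_{i<j}V_{ij}\sigma_i\sigma_j\sigma_i'\sigma_j',
\end{align}
where $D=\sum_{i<j}V_{ij}$ is of order $N^2$. Their {\it distance} is $d=(1-c)/2$. For an RBM, $c=R_1R_2$ and $d$ is the pseudometric of Ref.~\onlinecite{mode}. A uniformly random state is at distance $1/2+o(1)$ from any given state.

\section{Mode Updates and Weight Noise}\label{pert}

\subsection{Pushing on the Mode}

The mode term of the update, with learning rate $\gamma$, is
\begin{equation}\label{update}
W_{ij}\to W_{ij}-\gamma V_{ij}\sigma_i^*\sigma_j^* .
\end{equation}
It raises the energy of each state $\sigma$ by $\gamma D\,c(\sigma^*,\sigma)$. We call the largest $\gamma$ for which $\sigma^*$ remains a ground state the {\it critical learning rate}, $\gamma_c$. Iterating the update, each time with the current ground state, gives modes $\sigma^{(0)}=\sigma^*,\sigma^{(1)},\sigma^{(2)},\dots$

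For an RBM with states $\sigma=({\bf v},{\bf h})$, the full weight update of Ref.~\onlinecite{mode} also has a data term,
\begin{equation}\label{full}
W_{ij}\to W_{ij}+\gamma\big[\av{v_ih_j}_{\rm data}-v_i^*h_j^*\big].
\end{equation}
In this term ${\bf v}$ is drawn from a data distribution $\nu$ on $\{-1,1\}^{n_1}$, and ${\bf h}$ from its conditional law under the current weights. The biases are kept at zero.

\subsection{Adding Noise}

For $t\in(0,1]$ and an independent copy $W'$ of $W$, let
\begin{equation}
W^t=\sqrt{1-t}\,W+\sqrt t\,W' ,
\end{equation}
and let $\mu^t$ be the corresponding model distribution. Given the weights, we draw $\sigma$ from $\mu$ and $\sigma^t$ from $\mu^t$ independently.

\section{Results}\label{results}

All statements concern the model of Section~\ref{model}. The first describes the bottom of its energy landscape.

\begin{theorem}[Valleys of Bounded Energy]\label{valleys}
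(a) For every $k$ and $\delta>0$ there is a constant $K$ such that, for all large $N$, the following holds with probability at least $1-\delta$. There are states $\sigma^1=\sigma^*,\sigma^2,\dots,\sigma^k$ with
\[
E(\sigma^a)\leq E_0+K,\qquad |R_p(\sigma^a,\sigma^b)|\leq\delta
\]
for all $a\neq b$ and all layers $p$.

(b) If $K_N\to0$, the largest distance from $\sigma^*$ of a state with energy at most $E_0+K_N$ tends to zero in probability.
\end{theorem}

The second shows that mode updates take advantage of these valleys.

\begin{theorem}[Mode Jumps]\label{jumps}
(a) $N|E_0|\gamma_c$ converges in law to an exponential variable of mean one. In particular, if $N^2\gamma\to0$, the update (\ref{update}) leaves the mode unchanged with probability tending to one.

(b) Let $N^2\gamma\to\infty$, and fix $k\geq1$ and $\delta>0$. Under the update (\ref{update}), with probability tending to one,
\begin{gather*}
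\frac1k\sum_{l=0}^{k-1}d(\sigma^{(l)},\sigma^{(k)})\geq\frac12-\delta,\\
E(\sigma^{(k)})\leq E_0+4k\gamma D,
\end{gather*}
where $E$ is the original energy.

(c) For an RBM, if in addition $N\gamma\to0$, the conclusion of (b) holds for the full update (\ref{full}), with any data distribution chosen independently of $W$.
\end{theorem}

The reference learning rate of Ref.~\onlinecite{mode} is $|E_0|/(n_1n_2)$, of order $1/N$ in our units. Long jumps therefore begin at a rate that is smaller by a factor of order $N$.

The third result identifies the onset of chaos.

\begin{theorem}[Chaos Threshold]\label{chaos}
Fix $\beta\in(0,\infty]$.

(a) If $Nt\to\infty$, then $R_p(\sigma,\sigma^t)\to0$ in probability for every layer $p$.

(b) Let $Nt\to0$. If $\beta=\infty$, then $|R_p(\sigma,\sigma^t)|\to1$ in probability for every $p$. If $\beta<\infty$, then $\E\,\KL(\mu^t\|\mu)\to0$.
\end{theorem}

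It has two consequences for the unperturbed machine.

\begin{corollary}\label{cor}
(a) Let $\Pi$ be the $L^2$ projection onto polynomials in the weights of degree at most $\ell_N=o(N)$. Then
\[
N^{-2}\sum_{i,j}\E\big(\Pi[\sigma_i^*\sigma_j^*]\big)^2\to0 .
\]
(b) Fix $\beta<\infty$ and $\delta>0$. The probability, averaged over $W$, that two independent samples of $\mu$ have $|R_p|\leq\delta$ in every layer stays bounded away from zero as $N\to\infty$.
\end{corollary}

We now outline the main argument. Average the matrix $\sigma^*\sigma^{*T}/N$ over a weak noise of variance much larger than $1/N$. We must show that nothing is left of it.

First, a pigeonhole argument selects a noise level at which the ground state energy responds almost linearly. Convexity then forces the average to be nearly of rank one. It is close to $xx^T/N$ for some $x\in[-1,1]^N$, which we call the {\it persistent direction}.

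Second, we bound from below the quadratic form of the weights at $x$. Resampling the weights of a few nodes barely moves $x$, so these nodes feel independent Gaussian fields along $x$, as in the cavity method~\cite{MPV}. Convexity and symmetry force their coordinates $x_i$ to be ordered like their fields. Integration by parts then shows that $x$ attains the upper bound that Slepian's inequality gives for vectors with its empirical distribution.

Third, we show that this upper bound cannot be attained unless the empirical distribution is Gaussian. Since the coordinates are bounded, $x$ must vanish.

The last step applies a Gaussian comparison to exponential moments, a device used by Stojnic~\cite{Sto}. Its conclusion plays the role of the theorem of Auffinger and Chen~\cite{AC} that zero belongs to the support of the Parisi measure in zero field. Constructing valleys from independent perturbations is Chatterjee's idea~\cite{Cha}.

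\section{Conclusions}\label{concl}

In an unbiased Gaussian Boltzmann machine with dense layers, a bounded amount of energy separates the ground state from states that share nothing with it. This fixes both the learning rate needed for long mode jumps and the amount of weight noise that the machine tolerates. It confirms, for random weights, the exploration mechanism proposed in Ref.~\onlinecite{mode}.

Our theorems describe a machine at random initialization and a fixed number of updates. They do not cover trained weights or biases, and they give no rates of convergence. We have not shown that the very first jump, at $\gamma=\gamma_c$, is already macroscopic, nor have we bounded the jump distance from above. The law of that first jump, and the growth of $K$ with the number of valleys, are natural next questions.

\onecolumngrid
\newpage
\appendix

\section{The Machine in Matrix Form}

Constants $C$ may change from line to line and do not depend on $N$. For random variables, $o(1)$ means convergence to zero in $L^1$.

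\subsection{Free Energy}

Let $\Sym$ be the space of real symmetric $N\times N$ matrices, with inner product $A\cdot B=\tr(AB)$ and norm $\|A\|$. We write $\|A\|_\op$ for the operator norm, $\|A\|_*$ for the nuclear norm, and $A_i$ for the $i$-th row. The letters $G$ and $Z$ denote standard Gaussian vectors in $\Sym$. Their entries have variance $1/2$ off the diagonal and $1$ on it.

\begin{definition}[Profile]
A {\bf profile} is a symmetric $L\times L$ matrix $U$ with entries in $[0,2]$. We write $\sqrt U\circ A$ for the matrix obtained by multiplying the block $\Lambda_p\times\Lambda_q$ of $A$ by $\sqrt{U_{pq}}$. A Gaussian matrix with profile $U$ is one with the law of $\sqrt U\circ Z$.
\end{definition}

Splitting into blocks shows that $A\mapsto\sqrt U\circ A$ increases the operator and nuclear norms by at most a constant factor. In particular $\E\|\sqrt U\circ Z\|_\op^2\leq CN$.

Put $u(x)=xx^T/N$. Let $X$ be the symmetric matrix $\sqrt{N/2}\,W$, completed by an independent diagonal so that it has profile $V$. Then
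\begin{equation}\label{dict}
X\cdot u(\sigma)=-\sqrt{2/N}\,E(\sigma)+\tr X/N .
\end{equation}
With $\theta=\sqrt{2/N}/\beta$, define for $Y\in\Sym$
\[
F(Y)=\theta\log\sum_\sigma e^{Y\cdot u(\sigma)/\theta},
\]
and let $\av{\cdot}_Y$ be the associated Gibbs average. For $\theta=0$, $F$ is the maximum and $\av{\cdot}_Y$ is the average over maximizers. The function $F$ is convex and $1$-Lipschitz, with subgradient $\av u_Y$. It is invariant under conjugation by signed permutation matrices.

\begin{definition}[Smoothing]
For $s>0$, let $\Psi_s(Y)=\E_GF(Y+sG)$ and $Q_s(Y)=\nabla\Psi_s(Y)=\E_G\av u_{Y+sG}$.
\end{definition}

The matrix $Q_s$ is positive semidefinite. Its diagonal entries equal $1/N$ and all its entries are at most $1/N$ in absolute value. For an operator $\cH$ on $\Sym$, write $\cH[A]=A\cdot\cH A$. The Hessian $\cH$ of $\Psi_s$ satisfies $\cH[A]=s^{-1}\E_G[(A\cdot G)(A\cdot\av u_{Y+sG})]$, so
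\begin{equation}\label{hess}
0\preceq\cH\preceq 1/s .
\end{equation}

\subsection{Standard Tools}

We use Gaussian integration by parts, the Gaussian Poincar\'e inequality $\Var f\leq\E|\nabla f|^2$, and the following three facts.

{\it Slepian's inequality}~\cite{LT}. Suppose two centered Gaussian vectors have the same variances, and every covariance of the first is at least the corresponding covariance of the second. Then the maximum of the first is stochastically smaller than the maximum of the second.

{\it Sudakov-Fernique inequality}~\cite{SF}. Suppose centered Gaussian vectors satisfy $\E(g_a-g_b)^2\leq\E(g'_a-g'_b)^2$ for all $a,b$. Then for any constants $m_a$, the mean of $\theta\log\sum_ae^{(m_a+g_a)/\theta}$ is at most the same quantity for $g'$. This includes the maximum, $\theta=0$.

{\it Derivative of a matrix function}~\cite{Bha}. Let $f$ be smooth and let $P\in\Sym$ have eigenvalues $\lambda_a$. In an eigenbasis of $P$, the derivative of $P\mapsto f(P)$ multiplies the entry $(a,b)$ by the divided difference $f[\lambda_a,\lambda_b]$.

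We also need the familiar principle that nearby convex functions have nearby derivatives.

\begin{lemma}\label{convex}
Let $f,g$ be convex and $2$-Lipschitz on $\mathbb R$, and let $z$ be standard normal. For $0<\lambda\leq1$,
\[
\E|f'(z)-g'(z)|\leq4\lambda+\frac5\lambda\big(\E(f(z)-g(z))^2\big)^{1/2}.
\]
The same holds if $f,g$ are random and independent of $z$.
\end{lemma}

\begin{proof}
Comparing derivatives with difference quotients gives, almost everywhere,
\[
|f'(z)-g'(z)|\leq g'(z+\lambda)-g'(z-\lambda)+\lambda^{-1}\sum_{j=-1}^1|f-g|(z+j\lambda).
\]
The measure $g''$ has mass at most $4$, so the first difference has mean at most $8\lambda/\sqrt{2\pi}$. By Cauchy-Schwarz, $\E|f-g|(z\pm\lambda)\leq e^{1/2}(\E(f-g)^2(z))^{1/2}$. For random functions, condition on them and use Jensen's inequality.
\end{proof}

\subsection{Metric}

Connectedness lets the links control the whole state.

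\begin{lemma}\label{metric}
For all states, $\|u(\sigma)-u(\sigma')\|^2\leq C\|\sqrt V\circ(u(\sigma)-u(\sigma'))\|^2$. Moreover $1-R_p^2\leq Cd$ and $1-(\sigma\cdot\sigma'/N)^2\leq Cd$, where $d=d(\sigma,\sigma')$.
\end{lemma}

\begin{proof}
Let $\delta_{pq}$ be the probability that $\sigma_i\sigma_i'\neq\sigma_j\sigma_j'$ for independent uniform $i\in\Lambda_p$ and $j\in\Lambda_q$. The two squared norms are $4\sum\alpha_p\alpha_q\delta_{pq}$ and $4\sum V_{pq}\alpha_p\alpha_q\delta_{pq}=8Dd/N^2$. We have $\delta_{pr}\leq\delta_{pq}+\delta_{qr}$. Any two layers, equal or not, are joined by a walk of length between $1$ and $L$ along positive entries of $V$. This proves the first claim. The others follow from $1-R_p^2=2\delta_{pp}$ and $\|u(\sigma)-u(\sigma')\|^2=2-2(\sigma\cdot\sigma'/N)^2$.
\end{proof}

\section{Showing Decorrelation}

This section proves the statement from which the theorems follow. Its noise acts on all pairs of nodes, whether or not they are linked in the machine.

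\begin{proposition}[Decorrelation]\label{core}
If $s_0\leq1$ and $Ns_0^2\to\infty$, then $\E\|Q_{s_0}(X)\|^2\to0$.
\end{proposition}

\subsection{The Persistent Direction}

Let $B$ be a standard Brownian motion in $\Sym$, independent of $X$. For $0\leq s\leq s_0$, put $Y_s=X+B(s_0^2-s^2)$. As $s$ decreases, $Q_s(Y_s)$ is a martingale. Hence $\chi(s)=\E\|Q_s(Y_s)\|^2\in[0,1]$ is nonincreasing in $s$.

Let $\epsilon=1/\log(Ns_0^2)$ and $m=\lfloor\epsilon^{-1/2}\rfloor$. By the pigeonhole principle, one of the levels $s=\epsilon^js_0$ with $0\leq j<m$ has $\chi(\epsilon s)-\chi(s)\leq1/m$. We fix this $s$. It still satisfies $Ns^2\to\infty$, and it suffices to prove $\chi(s)\to0$.

Write $Y=Y_s$, $\Psi=\Psi_s(Y)$ and $Q=Q_s(Y)$. The matrix $Y$ has profile $U_{pq}=V_{pq}+s_0^2-s^2$, and $Y_0=Y+sG$ with $G$ independent of $Y$. By It\^o's formula, $F(Y_0)-\Psi$ is the stochastic integral of the above martingale against $B$ over the last time interval of length $s^2$. The It\^o isometry gives
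\begin{equation}\label{linear}
\E\big(F(Y+sG)-\Psi-s\,G\cdot Q\big)^2=\int_0^{s^2}\big(\chi(\sqrt r)-\chi(s)\big)\,dr\leq s^2\Big(\epsilon^2+\frac1m\Big)=o(s^2).
\end{equation}

\begin{definition}[Persistent Direction]
Let $\kappa_1\geq\kappa_2\geq\dots$ be the eigenvalues of $Q$. The {\bf persistent direction} is $x=\sqrt{N\kappa_1}\,a$, where $a$ is a uniformly random unit vector in the top eigenspace.
\end{definition}

\begin{remark}
Since $u(x)\preceq Q$ and $Q_{ii}=1/N$, we have $x\in[-1,1]^N$. The joint law of $(Y,x)$ is invariant under permutations within each layer. We refer to this as exchangeability.
\end{remark}

\begin{lemma}[Rank One]\label{rank}
$\E\|Q-u(x)\|^2\to0$.
\end{lemma}

\begin{proof}
Let $A\in\Sym$ be a unit matrix determined by $Y$. Condition on $Y$ and on the part of $G$ orthogonal to $A$. As functions of $z=G\cdot A$, both $F(Y+sG)/s$ and $\Psi/s+G\cdot Q$ are convex and $1$-Lipschitz. By Eq.~(\ref{linear}) and Lemma~\ref{convex}, $A\cdot(\av u_{Y+sG}-Q)=o(1)$.

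For $\theta>0$, the Gibbs variance of $A\cdot u$ is $\theta$ times the second derivative of $F$ along $A$. Its average over $G$ is at most $\theta/s\to0$, by Eq.~(\ref{hess}). For $\theta=0$ it vanishes almost surely. Thus
\[
\E\av{|A\cdot(u-Q)|}_{Y+sG}\to0 .
\]
Let $a_1,a_2$ be orthonormal eigenvectors for $\kappa_1,\kappa_2$. Three choices of $A$ show that the $2\times2$ matrix $(a_i^Tu(\sigma)a_j)$ is within $o(1)$ of $\mathrm{diag}(\kappa_1,\kappa_2)$. That matrix has bounded entries and determinant zero. Hence $\kappa_2^2\leq\kappa_1\kappa_2=o(1)$. Finally, $\|Q-u(x)\|^2=\sum_{j\geq2}\kappa_j^2\leq\kappa_2$, because $\tr Q=1$.
\end{proof}

We now write $Y=\sqrt U\circ Z$ and regard $\Psi$ as a function of $Z$. Its gradient is $P=\sqrt U\circ Q$, and we call its Hessian $\cK$. They satisfy
\begin{equation}\label{bounds}
|P_i|\leq\sqrt{2/N},\qquad\|P\|_*\leq C,\qquad0\preceq\cK\preceq2/s,\qquad\E\,\tr\cK=\E\,Z\cdot P\leq C\sqrt N .
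\end{equation}
The matrix $P^0=\sqrt U\circ u(x)$ has rank at most $L$. We have $Z\cdot P^0=Y\cdot u(x)$, and $\E\|P-P^0\|^2\to0$ by Lemma~\ref{rank}.

\begin{definition}
Let $x\in[-1,1]^N$ and let $z$ be standard normal. For each layer, let $T_p$ be an odd nondecreasing function such that $|T_p(z)|$ has the empirical law of $(|x_i|)_{i\in\Lambda_p}$. Set
\[
\tau_p=\E\,T_p(z)^2,\qquad\rho_p=\E\,zT_p(z),\qquad\omega_p=\sum_qU_{pq}\alpha_q\tau_q,
\]
\[
\cB(x)=\sum_p\alpha_p\sqrt{2\omega_p}\,\rho_p,\qquad
\Delta(x)=\sum_p\alpha_p\omega_p(\tau_p-\rho_p^2),\qquad
\zeta(x)=\sum_p\alpha_p\omega_p\tau_p=\|\sqrt U\circ u(x)\|^2 .
\]
\end{definition}

The quantity $\tau_p-\rho_p^2=\E(T_p(z)-\rho_pz)^2$ measures how far the coordinates in layer $p$ are from Gaussian. We will show that $Y\cdot u(x)/\sqrt N$ is at least $\cB(x)$ on average, and also at most $\cB(x)$ minus a multiple of $\Delta(x)^2$.

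\subsection{Cavity Fields}

Fix a layer $p$ and a set $I\subset\Lambda_p$ of $k$ nodes, with $k$ independent of $N$. Let $\Sym_I$ be the space of matrices supported on the rows and columns in $I$. Let $\tilde Z$ be $Z$ with its $\Sym_I$ component replaced by an independent copy, and let $\tilde Q,\tilde x$ be the corresponding objects. The $\Sym_I$ component of $Z$ is independent of the $\sigma$-field $\cF$ generated by $(\tilde Z,\tilde x)$.

For $i\in\Lambda_p$, the $i$-th row of $P^0$ is $x_iw/\sqrt N$, where $w_j=\sqrt{U_{pq}/N}\,x_j$ for $j\in\Lambda_q$. Note that $|w|^2=\omega_p(x)$. Form $\tilde w$ from $\tilde x$ in the same way, set its coordinates in $I$ to zero, and normalize the result to a unit vector $b$. If the result is zero, take any fixed unit vector vanishing on $I$.

Put $S(y,y')=(yy'^T+y'y^T)/\sqrt2$. The matrices $S(e_i,b)$, $i\in I$, are orthonormal in $\Sym_I$ and determined by $\cF$. Define
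\[
z_i=Z\cdot S(e_i,b),\qquad\xi_i=\sqrt N\,P\cdot S(e_i,b)=\sqrt{2N}\,P_i\cdot b .
\]
Given $\cF$, the {\it cavity fields} $z_i$ are independent standard normals. The variable $\xi_i$ is the derivative of $\sqrt N\Psi$ in $z_i$, and $|\xi_i|\leq2$.

\begin{lemma}[Ordering]\label{order}
There are constants $\epsilon_k\to0$ such that, for each fixed $k$,
\[
\frac1k\sum_{i\in I}\E\,z_i\xi_i\geq\E\Big[\sqrt{2\omega_p(x)}\,\rho_p(x)\Big]-\epsilon_k-o(1).
\]
\end{lemma}

\begin{proof}
We first show that resampling barely moves $x$. The derivative of $Q$ when $Z$ moves along $A$ is $\cH(\sqrt U\circ A)$. By Eq.~(\ref{hess}), its squared norm is at most $\cK[A]/s$. By exchangeability, the mean trace of $\cK$ over $\Sym_I$ is at most $(2k/n_p)\E\,\tr\cK$. The Poincar\'e inequality and Eq.~(\ref{bounds}) give
\[
\E\|Q-\tilde Q\|^2\leq\frac{Ck}{s\sqrt N}\to0 .
\]
Lemma~\ref{rank} then gives $\|u(x)-u(\tilde x)\|=o(1)$. Since $|x-\tilde x|\,|x+\tilde x|\leq\sqrt2N\|u(x)-u(\tilde x)\|$, there is a random sign $\varsigma$ with $|x-\varsigma\tilde x|/\sqrt N=o(1)$. Hence $|w-\varsigma\sqrt{\omega_p}\,b|=o(1)$. Exchangeability also gives $N\E|P_i-P^0_i|^2\leq\alpha^{-1}\E\|P-P^0\|^2\to0$. Therefore, for $i\in I$,
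\begin{equation}\label{row}
\E\big|\sqrt NP_i-\varsigma\sqrt{\omega_p}\,x_ib\big|^2\to0,\qquad\xi_i=\varsigma\sqrt{2\omega_p}\,x_i+o(1).
\end{equation}

Next we show that only the cavity fields matter. Let $z=(z_i)_{i\in I}$ and $\Phi(z)=\sqrt N\,\E[\Psi\mid\cF,z]$. Apply the Poincar\'e inequality in the directions of $\Sym_I$ orthogonal to all the $S(e_i,b)$. By Eq.~(\ref{row}),
\[
\E\big(\sqrt N\Psi-\Phi(z)\big)^2\leq2N\sum_{i\in I}\E|P_i-(P_i\cdot b)b|^2\to0 .
\]
Both functions are convex and $2$-Lipschitz in each $z_i$. Lemma~\ref{convex} gives $\xi_i=\partial_i\Phi(z)+o(1)$.

Now let $\pi$ be a signed permutation of $I$. Conjugation by $\pi$ preserves $\Psi$, fixes $\Sym_I^\perp$, acts orthogonally on $\Sym_I$, and permutes the $\pm S(e_i,b)$. Hence $\Phi(\pi z)=\Phi(z)$. Since $\Phi$ is convex, $\nabla\Phi(z)\cdot(\pi z-z)\leq0$, that is, $\nabla\Phi(z)\cdot z=\max_\pi\nabla\Phi(z)\cdot\pi z$. The errors above are bounded, so they also tend to zero in $L^2$. We conclude that
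\[
\sum_{i\in I}z_i\xi_i=\sqrt{2\omega_p}\,\max_\pi\sum_{i\in I}x_i(\pi z)_i+o(1).
\]

By the rearrangement inequality, $1/k$ times this maximum is the $L^2[0,1]$ inner product of the empirical quantile functions of $(|x_i|)_{i\in I}$ and $(|z_i|)_{i\in I}$. Likewise, $\rho_p$ is the inner product of the quantile functions of $(|x_i|)_{i\in\Lambda_p}$ and of the absolute value of a standard normal. It remains to compare the two pairs in mean square as $k\to\infty$.

For the $z_i$, convergence is the law of large numbers in the quadratic Wasserstein distance. By exchangeability, $(|x_i|)_{i\in I}$ is a sample without replacement from $(|x_i|)_{i\in\Lambda_p}$. For laws on $[0,1]$, the squared $L^2$ distance of quantile functions is at most the $L^1$ distance of distribution functions. Here the latter has mean at most $k^{-1/2}$, uniformly in $N$. The lemma follows by Cauchy-Schwarz.
\end{proof}

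\subsection{Lower Bound on the Quadratic Form}

\begin{lemma}\label{lower}
The persistent direction satisfies $\E\,Y\cdot u(x)\geq\sqrt N\,\big(\E\cB(x)-o(1)\big)$.
\end{lemma}

\begin{proof}
Fix $\eta\in(0,1)$ and define
\[
g(\lambda)=\frac{\lambda^2}{\lambda^2+\eta^2},\qquad h(\lambda)=\frac{\eta\lambda}{\lambda^2+\eta^2},\qquad f(\lambda)=\lambda g(\lambda).
\]
Then $0\leq g\leq1$, $|g'|\leq1/\eta$ and $|\lambda(1-g(\lambda))|\leq\eta$. Both $g$ and $|h|$ are at most $|\lambda|/\eta$. The proof has three steps.

{\it Step 1: replacing $P^0$ by $f(P)$.} Write $f(P)-P^0=g(P)(P-P^0)-(1-g(P))P^0$. The first term has nuclear norm at most $\|g(P)\|\,\|P-P^0\|\leq C\|P-P^0\|/\eta$. The second has rank at most $L$ and operator norm at most $\eta+\|P-P^0\|$. Since $\E\|Z\|_\op^2\leq CN$,
\begin{equation}\label{step1}
\E\,Y\cdot u(x)\geq\E\,Z\cdot f(P)-(C\eta+o(1))\sqrt N .
\end{equation}

{\it Step 2: integration by parts.} Let $\lambda_a,\psi_a$ be the eigenvalues and orthonormal eigenvectors of $P$. The mean of $Z\cdot f(P)$ equals the mean divergence of $Z\mapsto f(P)$. This divergence is
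\[
\frac12\sum_{a,a'}f[\lambda_a,\lambda_{a'}]\;\cK[S(\psi_a,\psi_{a'})],\qquad
f[\lambda,\lambda']=g(\lambda)+g(\lambda')-g(\lambda)g(\lambda')+h(\lambda)h(\lambda').
\]
By Eq.~(\ref{bounds}), the two product terms contribute at most $C\|P\|_*^2/(s\eta^2)=o(\sqrt N)$ in absolute value. Define positive semidefinite $N\times N$ matrices $\cK^i$ by $y^T\cK^iy'=S(e_i,y)\cdot\cK S(e_i,y')$. For fixed $y$, the sum $\sum_a\cK[S(\psi_a,y)]$ is a trace, so it equals $\sum_iy^T\cK^iy$. Therefore
\begin{equation}\label{step2}
\E\,Z\cdot f(P)=\sum_{i=1}^N\E\,\tr\big(\cK^ig(P)\big)+o(\sqrt N).
\end{equation}

{\it Step 3: one row.} Take $i\in I$ and $b$ as in the previous subsection, and let $y=g(P)b$. Then $yy^T\preceq g(P)^2\preceq g(P)$, so
\[
\tr(\cK^ig(P))\geq y^T\cK^iy\geq b^T\cK^i(2y-b).
\]
Let $\partial$ denote the derivative in $z_i$. The vector $b$ does not depend on $z_i$, and integration by parts gives
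\[
\E\,b^T\cK^i(2y-b)=\sqrt2\,\E\big[z_i\,P_i\cdot(2y-b)\big]-2\sqrt2\,\E\,P_i\cdot\partial y .
\]
We have $|\partial y|\leq\eta^{-1}\|\cK S(e_i,b)\|\leq\eta^{-1}(2b^T\cK^ib/s)^{1/2}$. Also $\E\,b^T\cK^ib=\E\,z_i\xi_i/\sqrt N\leq2/\sqrt N$. Hence $\E|\partial y|\leq2\eta^{-1}(s\sqrt N)^{-1/2}\to0$, and the last term is $o(N^{-1/2})$.

Next, $|P_i\cdot(y-b)|$ is at most the length of the $i$-th row of $P(1-g(P))$. This matrix has squared norm at most $\eta\|P\|_*$. By exchangeability, $\E|P_i\cdot(y-b)|^2\leq C\eta/N$. Altogether,
\[
\sqrt N\,\E\,\tr(\cK^ig(P))\geq\E\,z_i\xi_i-C\sqrt\eta-o(1).
\]
The left side is the same for all $i\in\Lambda_p$. Average over $i\in I$, apply Lemma~\ref{order}, and insert the result for each layer in Eqs.~(\ref{step1}) and (\ref{step2}). This gives
\[
N^{-1/2}\,\E\,Y\cdot u(x)\geq\E\cB(x)-\epsilon_k-C\sqrt\eta-o(1).
\]
Let $N\to\infty$, and then $k\to\infty$ and $\eta\to0$.
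\end{proof}

\subsection{Upper Bound on the Quadratic Form}

The next bound holds for all vectors at once.

\begin{lemma}\label{upper}
There is a constant $c_0>0$ such that
\[
\E\sup_{x\in[-1,1]^N}\Big[N^{-1/2}\,Y\cdot u(x)-\cB(x)+c_0\Delta(x)^2\Big]\leq o(1).
\]
\end{lemma}

\begin{proof}
Fix a deterministic $x$, and let $O$ be its orbit under signed permutations within layers. With independent standard normals $z_0,z_1,\dots,z_N$, compare the following two processes indexed by $x'\in O$:
\[
Y\cdot u(x')+\sqrt\zeta\,z_0\qquad\text{and}\qquad M(x')=\sum_p\sqrt{2\omega_p/N}\sum_{i\in\Lambda_p}z_ix_i' .
\]
For $x',x''\in O$, let $r_p=N^{-1}\sum_{i\in\Lambda_p}x_i'x_i''\leq\alpha_p\tau_p$. The covariance of the first process minus that of the second is
\[
\sum_{p,q}U_{pq}r_pr_q+\zeta-2\sum_p\omega_pr_p=\sum_{p,q}U_{pq}(\alpha_p\tau_p-r_p)(\alpha_q\tau_q-r_q)\geq0,
\]
with equality for $x'=x''$. Only the signs of the entries of $U$ are used here, so $U$ need not be positive semidefinite. The Slepian and Jensen inequalities give, for $\lambda>0$,
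\begin{equation}\label{slep}
\lambda\sqrt N\,\E\max_OY\cdot u+\tfrac12\lambda^2N\zeta\leq\log\E\exp\Big(\lambda\sqrt N\max_OM\Big).
\end{equation}

Let $\varphi_p(z)=\int_0^zT_p$. This function is even, convex and $1$-Lipschitz. Its Legendre transform is even and satisfies $zv\leq\varphi_p(z)+\varphi_p^*(v)$, with equality at $v=T_p(z)$. For $x'\in O$, the average of $\varphi_p^*(x_i')$ over $\Lambda_p$ is $\E\varphi_p^*(T_p(z))=\rho_p-\E\varphi_p(z)$. Hence
\[
\sum_{i\in\Lambda_p}z_ix_i'\leq n_p\rho_p+\sum_{i\in\Lambda_p}\big(\varphi_p(z_i)-\E\varphi_p(z)\big).
\]
Expand $T_p$ in normalized Hermite polynomials, with coefficients $t_l$. Only odd $l$ occur, $t_1=\rho_p$, and $\sum t_l^2=\tau_p$. Thus
\[
\Var\,\varphi_p(z)=\sum_l\frac{t_l^2}{l+1}\leq\frac{\tau_p}2-\frac{\tau_p-\rho_p^2}4 .
\]
Since $|\varphi_p(z)|\leq|z|$, Taylor's formula gives $\log\E e^{v(\varphi_p-\E\varphi_p)}\leq\frac12v^2\Var\,\varphi_p+Cv^3$ for $0\leq v\leq2$. So for $\lambda\leq1$, the right side of Eq.~(\ref{slep}) is at most
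\[
N\Big(\lambda\cB+\tfrac12\lambda^2\zeta-\tfrac14\lambda^2\Delta+C_1\lambda^3\Big),
\]
with an absolute constant $C_1\geq1$. The terms in $\zeta$ cancel. Choose $\lambda=\Delta/(8C_1)$, or let $\lambda\to0$ if $\Delta=0$. With $c_0=1/(64C_1)$, we obtain
\[
\E\max_OY\cdot u\leq\sqrt N\big(\cB(x)-c_0\Delta(x)^2\big).
\]

It remains to make this uniform. An orbit is determined by $L$ quantile functions, and the nondecreasing functions from $[0,1]$ to $[0,1]$ are totally bounded in $L^2$. So for each $\delta>0$, a number of orbits bounded independently of $N$ comes within $\delta\sqrt N$ of every point of the cube. The maximum over each orbit has variance at most $2$. Moving $x$ by $\delta\sqrt N$ changes $Y\cdot u(x)$ by at most $2\delta\|Y\|_\op$, and changes $\cB$ and $\Delta^2$ by at most $C\sqrt\delta$ for $\delta\leq1$. Let $N\to\infty$ and then $\delta\to0$.
\end{proof}

Lemmas~\ref{lower} and~\ref{upper} show that the persistent direction has $\E\Delta(x)^2\to0$. Since $|T_p|\leq1$,
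\[
\tau_p-\rho_p^2=\E(T_p(z)-\rho_pz)^2\geq\E(\rho_p|z|-1)_+^2 .
\]
The right side is positive and increasing for $\rho_p>0$. So if $\tau_p-\rho_p^2$ is small, then $\rho_p$ is small, and hence $\tau_p$ is small. Thus $\Delta(x)\to0$ forces $\omega_p\tau_p\to0$ for each $p$, which means $\|P^0\|^2=\zeta(x)\to0$. By Lemma~\ref{rank},
\begin{equation}\label{links}
\E\|\sqrt U\circ Q\|^2\to0 .
\end{equation}

\subsection{From Links to Layers}

Equation~(\ref{links}) does not yet control blocks without links, such as the visible-visible block of an RBM. We state the missing step in a form that will be used twice.

\begin{lemma}\label{layers}
Let $Y$ and $\Xi$ be independent Gaussian matrices with profiles, and suppose that the profile $U$ of $Y$ satisfies $U\geq V/2$ entrywise. Let $Q=\E_\Xi\av u_{Y+\Xi}$. If $\E\|\sqrt U\circ Q\|^2\to0$, then $\E\|Q\|^2\to0$.
\end{lemma}

\begin{proof}
Fix a layer $q$, a layer $p$ with $V_{pq}>0$, and a node $i\in\Lambda_p$. Let $\kappa$ be the top eigenvalue of $Q$ restricted to $\Lambda_q\setminus\{i\}$, with unit eigenvector $a$. It suffices to show that $\kappa\to0$ in probability. Indeed $\|Q\|^2\leq\|Q\|_\op$, and the operator norm of a positive semidefinite matrix is at most the sum of those of its diagonal blocks.

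Let $Y'$ be $Y$ with the off-diagonal entries of row and column $i$ resampled. Put $\Psi(Y)=\E_\Xi F(Y+\Xi)$. The Poincar\'e inequality and exchangeability give
\begin{equation}\label{flat}
N\,\E(\Psi(Y')-\Psi(Y))^2\leq4N\,\E|(\sqrt U\circ Q)_i|^2\to0 .
\end{equation}
For $A\in\Sym$, let $\ell_A(\sigma)=2N^{-1/2}\sum_{j\neq i}A_{ij}\sigma_j$. Sum over $\sigma_i$, use $e^{|v|}\leq2\cosh v\leq2e^{|v|}$, and apply Jensen's inequality. This yields
\[
\sqrt N\big(F(Y'+\Xi)-F(Y+\Xi)\big)\geq\av{|\ell_{Y'}|-|\ell_Y|-2|\ell_\Xi|}_{Y+\Xi}-\sqrt N\theta\log2 ,
\]
also for $\theta=0$. Average over $\Xi$ and write the right side as $\mathcal N-T$, where $\mathcal N=\E_\Xi\av{|\ell_{Y'}|}_{Y+\Xi}$.

The variable $T\geq0$ is determined by $Y$. For any state, the sum of $|\ell_A(\sigma)|$ over all choices of the node $i$ is at most $4\sqrt N\|A\|_\op$. Exchangeability therefore gives $\E T\leq C$.

Given $Y$, the variable $\mathcal N$ is a seminorm evaluated at the new row. Its value at $a$ is at least $2\kappa$, since $|a\cdot\sigma|/\sqrt N\geq(a\cdot\sigma)^2/N$. The new row has the form $za+r$, where $z$ is centered normal with variance $U_{pq}/2\geq V_{pq}/4$, and $r$ is symmetric and independent of $z$. At least one of $za\pm r$ has seminorm at least $2\kappa|z|$. So, given $Y$ and $z$, we have $\mathcal N\geq2\kappa|z|$ with probability at least $1/2$.

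Suppose that $\PP(\kappa\geq\delta)\geq\delta>0$ along a subsequence. Choose a constant $C'$ with $\PP(T>C')\leq\delta/2$. Then
\[
\PP(\mathcal N-T\geq1)\geq\frac\delta4\,\PP(2\delta|z|\geq C'+1).
\]
The right side is bounded away from zero, which contradicts Eq.~(\ref{flat}).
\end{proof}

Equation~(\ref{links}) and Lemma~\ref{layers}, with $\Xi=sG$, give $\chi(s)\to0$. This proves Proposition~\ref{core}.

\section{Valleys, Mode Jumps and Chaos}

\subsection{Critical Learning Rate}

We first check that $|E_0|$ is of order $N$. The operator norm bound gives $\E|E_0|\leq CN$. For the lower bound, take two disjoint sets of $\lfloor\alpha N/2\rfloor$ nodes in linked layers. Set all nodes outside the first set to $+1$, and align each node of the first set with the field from the second. This state has mean energy at most $-N/C$. Since $\Var E_0\leq N$, we have $N/C\leq|E_0|\leq CN$ with probability tending to one.

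\begin{proof}[Proof of Theorem~\ref{jumps}(a) and Theorem~\ref{valleys}(b)]
The update adds $\gamma Dc(\sigma^*,\sigma)$ to the energy, so
\begin{equation}\label{gap}
\gamma_cD=\min_{\sigma\neq\pm\sigma^*}\frac{E(\sigma)-E_0}{2d(\sigma,\sigma^*)} .
\end{equation}
The process $H(\sigma)=-\sqrt{N/D}\,E(\sigma)$ has unit variance and covariance $c$. For fixed $\sigma$, the variable
\[
b_\sigma=\max_{\sigma'\neq\pm\sigma}\frac{H(\sigma')-c(\sigma,\sigma')H(\sigma)}{1-c(\sigma,\sigma')}
\]
is independent of $H(\sigma)$. The state $\sigma$ is a ground state exactly when $H(\sigma)\geq b_\sigma$. Hence, given $\pm\sigma^*$ and $b=b_{\sigma^*}$, the maximum $H^*=H(\sigma^*)$ is a standard normal conditioned to exceed $b$.

Since $H^*\to\infty$ in probability, also $b\to\infty$ in probability. The Gaussian tail then shows that $b(H^*-b)$ converges to an exponential of mean one, and that $H^*/b\to1$. By Eq.~(\ref{gap}), $H^*-b=\gamma_c\sqrt{ND}$. So $H^*(H^*-b)=N|E_0|\gamma_c$, which proves Theorem~\ref{jumps}(a).

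In particular $1/(\gamma_cD)$ is tight. Theorem~\ref{valleys}(b) now follows from Eq.~(\ref{gap}).
\end{proof}

\subsection{Energy Cost of the Noise}

\begin{lemma}\label{cost}
Let $J_s(Y)=s\,\E_G[G\cdot\av u_{Y+sG}]$. Then $J_s\geq0$ and $\E J_s(X)\leq Cs^2\sqrt N$. Moreover, for all $Y,A\in\Sym$,
\begin{equation}\label{robust}
F(Y+A)\geq F(Y)-J_s(Y)-\|Q_s(Y)\|\,\|A\| .
\end{equation}
\end{lemma}

\begin{proof}
Integration by parts gives $J_s=s^2\tr\cH\geq0$. By convexity, $J_s\leq\Psi_{2s}-\Psi_s\leq\Psi_{2s}-F$. Lemma~\ref{metric} and the Sudakov-Fernique inequality give
\[
\E\Psi_{2s}(X)\leq\E F\big(X+Cs\sqrt V\circ G\big)=\E F\big(\sqrt{1+C^2s^2}\,X\big)\leq\E F(X)+C^2s^2\,\E\|X\|_\op .
\]
This bounds $\E J_s(X)$. For Eq.~(\ref{robust}), average the inequality $F(Y+A)\geq F(Y+sG)+(A-sG)\cdot\av u_{Y+sG}$ over $G$, and use $\Psi_s\geq F$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{valleys}(a)]
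Take $\beta=\infty$. We prove that for any $K_N\to\infty$ and fixed $k$, there are $k$ states, including $\sigma^*$, whose energies are at most $E_0+K_N$ with probability tending to one and whose pairwise layer overlaps are $o(1)$. This suffices. If no constant $K$ worked, we could pick $N_1<N_2<\dots$ such that $K=j$ fails at size $N_j$, and obtain a contradiction.

Let $Ns^2=\min(K_N,N)^{1/2}$. For $2\leq a\leq k$, let $\sigma^a$ be a ground state of $X+sG^a$, with independent $G^a$. Then
\[
\E_G\big[F(X)-X\cdot u(\sigma^a)\big]=F(X)-\Psi_s(X)+J_s(X)\leq J_s(X).
\]
By Eq.~(\ref{dict}) and Lemma~\ref{cost}, $\E[E(\sigma^a)-E_0]\leq CNs^2=o(K_N)$. Markov's inequality gives the energy bound.

The inner product of the $(p,p)$ blocks of $u(\sigma)$ and $u(\sigma')$ is $\alpha_p^2R_p(\sigma,\sigma')^2$. For $a\geq2$ and $b\neq a$, averaging over $G^a$ gives $\alpha_p^2\,\E R_p(\sigma^a,\sigma^b)^2\leq\E\|Q_s(X)\|$. This tends to zero by Proposition~\ref{core}.
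\end{proof}

\subsection{Successive Modes}

\begin{proof}[Proof of Theorem~\ref{jumps}(b)]
Let $\epsilon=\gamma D\to\infty$. The state $\sigma^{(k)}$ minimizes $E(\sigma)+\epsilon\sum_{l<k}c(\sigma^{(l)},\sigma)$. Comparison with $\sigma^*$ gives the energy bound.

Fix $r$, and take the states $\sigma^1,\dots,\sigma^r$ of the previous proof with $K_N=\sqrt\epsilon$. Comparison with $\sigma^a$ shows that, with probability tending to one,
\[
\sum_{l<k}c(\sigma^{(l)},\sigma^{(k)})\leq\epsilon^{-1/2}+\sum_{l<k}c(\sigma^{(l)},\sigma^a),\qquad1\leq a\leq r .
\]
The kernel $c$ is an inner product of unit vectors. For $a\neq b$ we have $c(\sigma^a,\sigma^b)=o(1)$, because $2Dc=\sum_{p,q}V_{pq}n_pn_qR_pR_q-\sum_iV_{ii}$. Averaging over $a$ and using Cauchy-Schwarz bounds the right side by $k/\sqrt r+o(1)$. Since $r$ is arbitrary and $d=(1-c)/2$, the claim follows.
\end{proof}

\subsection{The Data Term}

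\begin{proof}[Proof of Theorem~\ref{jumps}(c)]
Now $\epsilon=\gamma D=o(N)$. For $\sigma=({\bf v},{\bf h})$, let $m(\sigma)=\E_{{\bf v}'\sim\nu}|{\bf v}\cdot{\bf v}'|/n_1$. Each data term changes the energy of $\sigma$ by at most $\epsilon\,m(\sigma)\leq\epsilon$. Hence $\sigma^{(k)}$ lies in the set $\mathcal A=\{\sigma:E(\sigma)\leq E_0+4k\epsilon\}$. With probability tending to one, so do the comparison states $\sigma^a$. The previous proof therefore applies once we show that $\max_{\mathcal A}m\to0$ in probability.

We first show that $\mathcal A$ is small. Take an auxiliary finite $\beta$. The constants in this paragraph do not depend on it. For two independent samples $\sigma,\sigma'$ of $\mu$, integration by parts gives
\[
\frac{2\beta D}N\,\E\,d(\sigma,\sigma')=-\E\,E(\sigma)\leq CN .
\]
By Lemma~\ref{metric}, $\sigma$ differs from the nearer of $\pm\sigma'$ in a mean fraction at most $C/\beta$ of the nodes. Condition on $W$ and $\sigma'$, and use subadditivity and concavity of entropy. For large $\beta$, the mean entropy of $\mu$ is then at most $\log2+Nh_2(C/\beta)$, where $h_2$ is the binary entropy. The entropy of $\mu$ is at least $-\log\mu(\sigma^*)\geq\log|\mathcal A|-4k\beta\epsilon$. Letting $N\to\infty$ and then $\beta\to\infty$, we find $\E\log|\mathcal A|=o(N)$.

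Now apply a uniformly random gauge transformation to the visible layer. It preserves the law of $W$, and it makes the visible part of each element of $\mathcal A$ uniformly distributed. For uniform ${\bf v}$, Jensen's inequality and the sub-Gaussian bound for sums of signs give $\E\exp(n_1m^2/4)\leq\sqrt2$. A union bound yields
\[
\PP\Big(\max_{\mathcal A}m>\delta\Big)\leq\PP\big(|\mathcal A|>e^{\delta^2n_1/8}\big)+\sqrt2\,e^{-\delta^2n_1/8}\to0 .\qedhere
\]
\end{proof}

\subsection{Chaos Threshold}

\begin{proof}[Proof of Theorem~\ref{chaos}(a)]
Write $X^t=\sqrt{1-t}\,X+\sqrt t\,\sqrt V\circ G$ and $Q^t=\E[\av u_{X^t}\mid X]$. As before, $\alpha_p^2\,\E R_p(\sigma,\sigma^t)^2\leq\E\|Q^t\|$, so it suffices to show that $\E\|Q^t\|^2\to0$. If $w_l$ is the squared $L^2$ norm of the Hermite component of degree $l$ of $\av u_X$, then
\begin{equation}\label{hermite}
\E\|Q^t\|^2=\sum_l(1-t)^lw_l .
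\end{equation}
This is nonincreasing in $t$, so we may assume $t\leq1/2$.

Choose $s$ with $Ns^2=(Nt)^{1/4}$, and set $e(Y)=J_s(Y)/\sqrt t+\|Q_s(Y)\|$. The matrix $X^t$ has the law of $X$. By Lemma~\ref{cost} and Proposition~\ref{core}, $\E\,e(X^t)\leq C(Nt)^{-1/4}+o(1)\to0$.

Let $A$ be a unit matrix determined by $X$, and put $X^+=X^t+\sqrt t\,\sqrt V\circ A$. This shifts $G$ by $A$. The density of that shift has $L^2$ norm $\exp(1/2)$, so $e(X^+)\to0$ in probability as well. Convexity, followed by Eq.~(\ref{robust}) at the point $X^+$, gives
\[
(\sqrt V\circ A)\cdot\av u_{X^t}\leq\frac{F(X^+)-F(X^t)}{\sqrt t}\leq e(X^+).
\]
The left side is also at most $1$, so its mean is at most $o(1)$. Choosing $A$ along $\sqrt V\circ Q^t$ shows that $\E\|\sqrt V\circ Q^t\|\to0$. Lemma~\ref{layers}, with $Y=\sqrt{1-t}\,X$, gives $\E\|Q^t\|^2\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{chaos}(b)]
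Let $E^t$ be the energy for the weights $W^t$. The pair $(W,W^t)$ is exchangeable and $\E[W\mid W^t]=\sqrt{1-t}\,W^t$. Hence
\[
\E[E(\sigma^t)-E^t(\sigma^t)]=\E[E^t(\sigma)-E(\sigma)]=-(1-\sqrt{1-t})\,\E\,E(\sigma)\leq CNt .
\]
For finite $\beta$, the sum of the first two expressions, multiplied by $\beta$, is the mean of $\KL(\mu^t\|\mu)+\KL(\mu\|\mu^t)$. Thus
\begin{equation}\label{kl}
\E\,\KL(\mu^t\|\mu)\leq C\beta Nt .
\end{equation}
For $\beta=\infty$, the variables $E^t(\sigma^t)$ and $E_0$ have the same mean, so $\E[E(\sigma^t)-E_0]\leq CNt\to0$. By Theorem~\ref{valleys}(b), $d(\sigma^*,\sigma^t)\to0$ in probability. Lemma~\ref{metric} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
For (a), we may assume $\ell_N\geq1$. Take $\beta=\infty$ and $t=1/(2\ell_N)$ in Eq.~(\ref{hermite}). Then $Nt\to\infty$ and $\sum_{l\leq\ell_N}w_l\leq2\,\E\|Q^t\|^2\to0$.

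For (b), apply to Theorem~\ref{chaos}(a) the subsequence argument used for Theorem~\ref{valleys}(a). It gives a constant $K$ such that, for $t=K/N$ and all large $N$, the event $\max_p|R_p(\sigma,\sigma^t)|\leq\delta$ has probability at least $1/2$. Let $\pi_N$ be the probability of the same event for two samples of $\mu$. The data processing inequality and Eq.~(\ref{kl}) give
\[
\tfrac12\log(1/\pi_N)-\log2\leq C\beta K .
\]
Hence $\pi_N\geq\frac14e^{-2C\beta K}$ for all large $N$.
\end{proof}

\end{document}
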